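# Confounder Selection: The Cost of Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ pre-treatment covariates are known to control for confounding. Guo, Lundborg and Zhao showed that, under positivity, alternating between treatment and outcome Markov boundaries returns a subset that still controls for confounding. The subset is minimal if faithfulness also holds. We show that their procedure is optimal in the worst case: a deterministic procedure that uses exact conditional independence tests and has both guarantees needs $n(n+3)/2$ tests, and theirs never uses more. We then allow randomization and much more informative queries. Each query returns the joint probability table of the treatment, the outcome and a fixed number of covariate blocks, with only the category labels of the blocks removed. If covariates may have arbitrarily many categories, order $n^2$ queries are still needed, and polynomially many queries must be spread over order $n$ adaptive rounds. The hard examples have two hidden variables. With at most one, $6n$ tests suffice under the same assumptions.

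## 1. Introduction

An analyst who believes that a large set of covariates controls for confounding will often want to discard the ones that are not needed. When the causal graph is known, a minimal adjustment set can be found by efficient graph algorithms (Tian, Paz and Pearl, 1998; van der Zander, Liśkiewicz and Textor, 2019). When it is unknown, the reduction has to be guided by the data.

The usual approach deletes a covariate when, given the others, it is irrelevant to the treatment or to the outcome. This idea goes back to Robins (1997), and de Luna, Waernbaum and Richardson (2011) developed it into selection algorithms. Guo, Lundborg and Zhao (2022), henceforth GLZ, alternate the two kinds of deletion until neither applies. They prove that the resulting set controls for confounding under positivity, and that none of its proper subsets does if faithfulness also holds.

This procedure looks wasteful. It retests the same covariate in pass after pass. It never tests groups of covariates, never examines relations among the covariates, and ignores the strength of the dependences it finds. One might hope that a better procedure would need nearly linearly many tests, or only a few rounds of parallel tests.

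To our knowledge, existing results do not settle this question. Choo et al. (2024) also start from a valid adjustment set, but they study sample complexity. Lower bounds on the number of tests are known for learning or verifying a Markov equivalence class (Mokhtarian et al., 2020; Zhang, Shiragur and Uhler, 2024; Franquesa Monés, Zhang and Uhler, 2026). Those bounds hide one independence in a nearly complete graph, and they are exponential for dense graphs. They cannot carry over to our problem, which takes polynomially many tests on every graph.

We show that the alternating procedure cannot be improved in the worst case. Among deterministic test-based procedures with the two guarantees of GLZ, not one test can be saved (Theorem 1). If the covariates may have many categories, the cost remains quadratic for randomized procedures that see exact entropies, adjusted effects, or even entire unlabelled probability tables (Theorem 2). We also determine how the number of such queries trades off against the number of rounds, up to constants in the exponent (Corollary 1).

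The proofs borrow several ideas. Nearly complete graphs come from the lower bounds just cited. Our adversary is of the kind used for evasive graph properties (Best, van Emde Boas and Lenstra, 1974). Hidden nested sets appear in lower bounds for submodular minimization (Balkanski and Singer, 2020; Chakrabarty et al., 2022). Splitting a bit among the members of a set is standard in secret sharing (Ito, Saito and Nishizeki, 1987; Benaloh and Leichter, 1990), and James and Crutchfield (2017) used parities to conceal dependence from information measures. The main difficulty here is to conceal the structure exactly while keeping the distribution positive and faithful to a causal graph.

Section 2 describes the objectives and the alternating procedure. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Objectives of data-driven selection

Let $A$ be a binary treatment, $Y_0,Y_1$ the potential outcomes, and $Y=Y_A$ the observed outcome. Let $S$ be a set of $n$ observed pre-treatment covariates. All these variables take finitely many values, and we identify a set of variables with the corresponding random vector.

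### 2.1 Sufficiency and minimality

**Definition 1.** A set $C\subseteq S$ is *sufficient* if $Y_a\perp A\mid C$ for $a=0,1$. It is *minimal sufficient* if, in addition, none of its proper subsets is sufficient.

We use the assumptions of GLZ.

**Assumption 1.** $S$ is sufficient.

**Assumption 2** (Positivity). Every value of $(A,S)$ has positive probability.

**Assumption 3** (Faithfulness). There is a directed acyclic graph (DAG) $\mathcal G$ over $Z\cup\{A,Y\}$, where $Z\supseteq S$ is pre-treatment, such that for $a=0,1$ the law of $(A,Y_a,Z)$ is Markov and faithful to the single-world intervention graph $\mathcal G(a)$.

The variables in $Z\setminus S$ are *hidden*. Because $Z$ precedes $A$ and $A$ precedes $Y$, the random part of $\mathcal G(a)$ is obtained from $\mathcal G$ by removing the edge $A\to Y$ and renaming $Y$ as $Y_a$ (Richardson and Robins, 2013).

A *test* asks whether $B\perp B'\mid K$, for any disjoint $B,B',K\subseteq S\cup\{A,Y\}$ with $B,B'$ nonempty. It is answered without error. A procedure chooses its tests adaptively and returns a subset of $S$.

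**Definition 2.** A procedure is *valid* if its output is sufficient whenever Assumptions 1 and 2 hold, and minimal sufficient whenever Assumptions 1–3 hold.

### 2.2 The alternating procedure

A *treatment pass* visits each member $v$ of the current set $C$ once and deletes it if $A\perp v\mid C\setminus\{v\}$. An *outcome pass* does the same with the condition $Y\perp v\mid A,C\setminus\{v\}$. The *alternating procedure* starts from $S$ with either kind of pass and alternates the two kinds. It stops after the first pass, other than the initial one, that deletes nothing.

**Proposition 1** (GLZ, Lemmas 1–5, Algorithm 1 and Theorem 2). *Under Assumptions 1 and 2, both kinds of deletion preserve sufficiency. A treatment pass on $C$ returns the smallest $C'\subseteq C$, under inclusion, with $A\perp C\setminus C'\mid C'$. An outcome pass returns the smallest $C'\subseteq C$ with $Y\perp C\setminus C'\mid A,C'$. The alternating procedure is valid.*

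The proposition applies with any sufficient subset in place of $S$. Hence, under Assumptions 1–3, a sufficient set that admits neither kind of deletion is minimal.

## 3. Limits of data-driven selection

### 3.1 A chain of colliders

All our lower bounds use one family of graphs. Fix an ordering $\sigma=(v_1,\dots,v_n)$ of $S$, a parity $\rho\in\{0,1\}$ and an integer $0\le m\le n$. Write $S_k=\{v_1,\dots,v_k\}$. Call $k$ a *treatment level* if $k+\rho$ is even, and an *outcome level* otherwise.

**Definition 3.** The DAG $\mathcal G(\sigma,\rho,m)$ has two hidden vertices $U,V$ and the following edges:

- $U\to A$, $V\to Y$ and $A\to Y$;
- $v_i\to v_j$ for all $i<j$;
- $v_i\to U$ and $v_i\to V$ for $i\le m$;
- $V\to v_k$ for treatment levels $k>m$, and $U\to v_k$ for outcome levels $k>m$.

For $1\le k\le n$, let $I_k$ denote the statement
$$
I_k:\quad\begin{cases}A\perp v_k\mid S_{k-1}&\text{if $k$ is a treatment level,}\\ Y\perp v_k\mid A,S_{k-1}&\text{if $k$ is an outcome level.}\end{cases}
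$$

**Lemma 1.** *Let $\mathcal G=\mathcal G(\sigma,\rho,m)$.*

*(a) The subsets of $S$ that d-separate $A$ from $Y_a$ in $\mathcal G(a)$ are exactly $S_m,\dots,S_n$.*

*(b) Up to symmetry, the d-separations of $\mathcal G$ among observed variables are exactly $I_{m+1},\dots,I_n$.*

We call $\mathcal C_\sigma=\{S_m,\dots,S_n\}$ the *chain*. A *binary chain law* is a law with all variables binary, positive on $Z\cup\{A,Y\}$, that is Markov and faithful to $\mathcal G(\sigma,\rho,m)$ and to both of its intervention graphs. Such laws exist for all $\sigma,\rho,m$ (Appendix A.1). They satisfy Assumptions 1–3, and $S_m$ is their only minimal sufficient set.

**Example 1.** Take $m=1$, and let $n$ be an outcome level. An initial treatment pass deletes nothing. The next pass deletes only $v_n$, the next only $v_{n-1}$, and so on. The alternating procedure makes $n+1$ passes and $n+n+(n-1)+\dots+1$ tests before it returns $\{v_1\}$.

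### 3.2 Procedures that use independence tests

Example 1 concerns one procedure. The next result shows that every deterministic valid procedure can be made to pay the same price.

**Theorem 1** (Exact number of tests). *Let $n\ge2$.*

*(a) The alternating procedure makes at most $n(n+3)/2$ tests.*

*(b) Every deterministic valid procedure makes at least $n(n+3)/2$ tests on some binary chain law.*

*(c) A deterministic procedure that is only required to return the minimal sufficient set on binary chain laws makes at least $n(n+1)/2+1$ tests on one of them.*

Part (b) uses both requirements of Definition 2. By part (c), giving up all guarantees for unfaithful laws can save at most $n-1$ tests.

### 3.3 Procedures that use whole tables

A test returns one bit, whereas many selection methods compare scores or effect estimates. We therefore consider a much stronger query.

**Definition 4.** A *$b$-block query* names disjoint, possibly empty, sets $W_1,\dots,W_b\subseteq S$. Each $W_i$ is regarded as one categorical variable. The answer is the exact probability table of $(A,Y,W_1,\dots,W_b)$, up to a separate relabelling of the categories of each $W_i$.

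One three-block query decides any given test and yields the corresponding conditional mutual information. A one-block query on $C$ yields its entropy, the distribution of its propensity score and the adjusted means $\mathbb E[\mathbb E(Y\mid A=a,C)]$. Under Assumptions 1 and 2, the query $(C,S\setminus C)$ even decides whether $C$ is sufficient, because
$$
P(Y_a=y\mid A,C)=\mathbb E\big[P(Y=y\mid A=a,S)\,\big|\,A,C\big].
$$
Nevertheless, there are faithful laws for which such a query only checks some guesses at the chain.

**Proposition 2** (Concealment). *Let $1\le m<n$. There are laws $P_\sigma$ on a common finite sample space, one for each ordering $\sigma$, with two properties.*

*(a) $P_\sigma$ satisfies Assumptions 1–3 with graph $\mathcal G(\sigma,0,m)$.*

*(b) For every $b$, the answer to a given $b$-block query depends on $\sigma$ only through which unions of its blocks belong to $\mathcal C_\sigma$.*

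A procedure uses $r$ *rounds* if it submits its queries in $r$ batches, each chosen from the answers to earlier batches.

**Theorem 2.** *Let $L=\lfloor n/12\rfloor$ and $2\le b\le L$. Take the laws of Proposition 2 with $m=n-L$, and let $\sigma$ be uniformly random. A possibly randomized procedure that makes at most $q$ $b$-block queries returns a minimal sufficient set with probability at most*
$$
2^{-L}\exp\{24\,b(q+1)/n\}.\tag{1}
$$
*If it uses $r$ rounds and $d=\lfloor L/(r+1)\rfloor\ge b$, this probability is also at most*
$$
(q+1)(4r+4)^{1-d}.\tag{2}
$$
*Both bounds also hold, with $b=2$, for procedures that make at most $q$ tests on a binary chain law of $\mathcal G(\sigma,0,m)$.*

These bounds are tight in the following sense.

**Corollary 1.** *Consider randomized procedures that use $b$-block queries and return a minimal sufficient set with probability at least $1/2$ under every law satisfying Assumptions 1–3. As $n\to\infty$:*

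*(a) For $2\le b\le n/12$, the least worst-case number of queries is $\Theta(n^2/b)$.*

*(b) For $b\ge2$ and $1\le r\le n/(12b)-1$, the least worst-case number of queries in $r$ rounds is $\exp\{\Theta((n/r)\log(r+1))\}$.*

*(c) For fixed $b\ge 2$, a procedure with polynomially many queries needs $\Omega(n)$ rounds.*

### 3.4 Procedures that assume at most one hidden variable

Two hidden variables are the fewest for which a quadratic lower bound can hold.

**Proposition 3.** *Suppose Assumptions 1–3 hold with $|Z\setminus S|\le1$. For at least one choice of initial pass, the alternating procedure stops within three passes. Trying both choices therefore finds a minimal sufficient set with at most $6n$ tests.*

## 4. Discussion

The repeated passes of the alternating procedure reflect a feature of the problem. In a chain of colliders, each covariate is needed to block a path that the next covariate opens. The covariates can then be deleted in only one order, and this order is expensive to discover. In particular, the two-pass rules discussed by GLZ can retain $n-2$ or more covariates when a single one suffices.

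Our results are worst-case statements about exact queries on dense graphs, and they do not bound sample sizes. Theorem 1 and the last sentence of Theorem 2 need only binary variables. Proposition 2 uses covariates with very many categories and some very weak dependences. It applies to methods that treat a covariate set as a stratification. It does not apply to methods that exploit a parametric form, for example by reading a Gaussian covariance matrix.

We have not determined the best leading constant for randomized procedures. When correctness is required only for laws faithful to both the graph and its intervention graphs, Theorem 1 also leaves a gap of $n-1$ tests.

## Appendix A. Graphical results

### A.1 Background

We use three standard facts.

1. $K$ d-separates $B$ from $B'$ if and only if it separates them in the moral graph of the ancestors of $B\cup B'\cup K$ (Lauritzen, 1996, Proposition 3.25). Separation in the moral graph of a larger ancestral set is therefore enough.
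2. A statement $w\perp w'\mid K$ about two single variables is *elementary*. Conditional independence and d-separation are semi-graphoids, and two semi-graphoids with the same elementary statements coincide (Studený, 2005, Lemma 2.2).
3. For a DAG with binary vertices, Lebesgue-almost every choice of conditional probability tables gives a faithful law (Meek, 1995).

Choose tables for $\mathcal G(\sigma,\rho,m)$, and draw $Y_a$ from the table of $Y$ given $V$ and $A=a$, using independent noise. Fact 3, applied to $\mathcal G$, $\mathcal G(0)$ and $\mathcal G(1)$, shows that almost every choice gives a binary chain law.

### A.2 Separations in the chain

Let $\mathcal D$ be the subgraph of $\mathcal G=\mathcal G(\sigma,\rho,m)$ induced on the ancestral set $S\cup\{U,V\}$.

**Lemma A.1.** *(i) The following d-separations hold in $\mathcal G(a)$:*
$$
\begin{aligned}
(U,A)&\perp(V,Y_a)\mid S_k&&\text{for }k\ge m,\\
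(U,A)&\perp(V,Y_a,v_k)\mid S_{k-1}&&\text{for treatment levels }k>m,\\
(U,A,v_k)&\perp(V,Y_a)\mid S_{k-1}&&\text{for outcome levels }k>m.
\end{aligned}
$$

*(ii) The elementary d-separations of $\mathcal D$ are exactly:*

- *$U\perp V\mid S_k$, for $k\ge m$;*
- *$U\perp v_k\mid S_{k-1}$ and $U\perp v_k\mid S_{k-1},V$, for treatment levels $k>m$;*
- *$V\perp v_k\mid S_{k-1}$ and $V\perp v_k\mid S_{k-1},U$, for outcome levels $k>m$.*

*Proof.* For $k\ge m$, the set $S_k\cup\{U,V,A,Y_a\}$ is ancestral in $\mathcal G(a)$. No vertex has both $U$ and $V$ as parents. After $S_k$ is removed from the moral graph of this set, only the edges $U-A$ and $V-Y_a$ remain. If $k>m$ and only $S_{k-1}$ is removed, the one further edge joins $v_k$ to its hidden parent. This proves (i). The statements listed in (ii) follow by weak union and decomposition.

It remains to exclude all other separating sets $K$. The only nonadjacent pairs of $\mathcal D$ are those in the list.

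Suppose $K$ separates $U$ from $V$. The paths $U\leftarrow v_i\to V$ force $S_m\subseteq K$. If $K$ is not in the chain, there is $i>m$ with $v_i\notin K$ and $v_{i+1}\in K$. Then $U\to v_i\to v_{i+1}\leftarrow V$, or its mirror image, is an open path. Hence $K$ is in the chain.

Suppose $K$ separates $U$ from $v_k$, where $k>m$ is a treatment level.

- For $i\le m$, the path $U\leftarrow v_i\to v_k$ forces $v_i\in K$.
- For an outcome level $i$ with $m<i<k$, the path $U\to v_i\to v_k$ forces $v_i\in K$.
- For a treatment level $i$ with $m<i<k$, the previous case gives $v_{i+1}\in K$. The path $U\to v_{i+1}\leftarrow v_i\to v_k$ then forces $v_i\in K$.
- If $v_j\in K$ for some $j>k$, the path $U\to v_{k+1}\leftarrow v_k$ is open.

Hence $K\cap S=S_{k-1}$. The pair $(V,v_k)$ is symmetric. ∎

*Proof of Lemma 1.* In $\mathcal G(a)$, the vertices $A$ and $Y_a$ are leaves with parents $U$ and $V$. A subset of $S$ therefore separates them exactly when it separates $U$ from $V$. This proves (a).

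For (b), the statements $I_k$ at treatment levels $k>m$ follow from Lemma A.1(i), since $Y$ is not an ancestor of any vertex involved. At outcome levels, the edge $A\to Y$ adds only $A-Y$ and $A-V$ to the moral graph used above, and conditioning on $A$ removes both.

Conversely, the only nonadjacent observed pairs are $(A,v_k)$ and $(Y,v_k)$. Suppose an observed set $K$ separates $A$ from $v_k$. Then $v_k$ is not adjacent to $U$, so $k>m$ is a treatment level. The four paths above, preceded by $A\leftarrow U$, force $K\cap S=S_{k-1}$. The path $A\to Y\leftarrow V\to v_k$ forces $Y\notin K$.

Likewise, if $K$ separates $Y$ from $v_k$, then $k>m$ is an outcome level and $K\cap S=S_{k-1}$. The path $v_k\leftarrow U\to A\to Y$ forces $A\in K$.

Thus each observed pair has at most one observed separating set. A non-elementary separation would give some pair two such sets, by decomposition and weak union, so there is none. ∎

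### A.3 One hidden variable

*Proof of Proposition 3.* A hidden common parent of $A$ and $Y$ would contradict Assumptions 1 and 3. Hence $A$ or $Y$ has only observed parents.

Suppose $\mathrm{Pa}(A)\subseteq S$. Then $A\perp S\setminus\mathrm{Pa}(A)\mid\mathrm{Pa}(A)$, so an initial treatment pass returns a subset of $\mathrm{Pa}(A)$. By faithfulness, a treatment pass never deletes a parent of $A$. The third pass, if reached, deletes nothing.

Suppose instead that $B=\mathrm{Pa}(Y)\setminus\{A\}\subseteq S$. Then $Y_a\perp(A,S\setminus B)\mid B$ for both $a$, so an initial outcome pass returns a subset of $B$. In the third pass the current set $C$ is sufficient, so $P(Y_a=y\mid C)=P(Y=y\mid A=a,C)$. Deleting $v$ would give $Y_a\perp v\mid C\setminus\{v\}$. This contradicts faithfulness, because $v\in B$. ∎

## Appendix B. The exact number of tests

### B.1 Every link must be tested

**Lemma B.1.** *Let $P$ be a binary chain law with $m=1$, and let $2\le k\le n$. There is a binary law satisfying Assumptions 1 and 2 under which $\{v_1\}$ is not sufficient and every test other than $I_k$ has the same answer as under $P$.*

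*Proof.* Write $x_j$ for the value of $v_j$, and define
$$
\pi_j^a(x_{<j})=P(v_j=1\mid A=a,x_{<j}),\qquad \mu_j^a(x_{\le j})=P(Y=1\mid A=a,x_{\le j}).
$$
With $\beta_j^a(x_{<j})=\mu_j^a(x_{<j},1)-\mu_j^a(x_{<j},0)$, we have
$$
\mu_j^a=\mu_{j-1}^a+\beta_j^a\,(x_j-\pi_j^a).\tag{3}
$$
The last term has mean zero given $A=a$ and $x_{<j}$. So $P(A=1)$, $\mu_0^a$, $\pi_j^a$ and $\beta_j^a$ can be varied freely near their values under $P$, and (3) then defines a positive observed law with those parameters. At a treatment level, $I_j$ says that $\pi_j^0=\pi_j^1$. At an outcome level, it says that $\beta_j^0=\beta_j^1=0$.

Given such an observed law, let $A,Y_0,Y_1$ be independent given $S$, with $P(Y_a=1\mid S)=\mu_n^a$. This reproduces the observed law and satisfies Assumptions 1 and 2. By (3),
$$
\mathbb E[Y_1\mid A=0,v_1=0]-\mathbb E[Y_1\mid A=1,v_1=0]
=\sum_{j=2}^n\mathbb E\big[\beta_j^1(\pi_j^0-\pi_j^1)\mid A=0,v_1=0\big].\tag{4}
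$$

Now vary only the parameters of level $k$. For $j\ge2$ with $j\ne k$, the statement $I_j$ still holds, and the $j$th term of (4) vanishes. The $k$th term is a weighted sum of the products $\beta_k^1(\pi_k^0-\pi_k^1)$, with positive weights that do not involve level $k$. It is a nonzero polynomial in the varied parameters, so an arbitrarily small change makes it nonzero. Then $\{v_1\}$ is not sufficient. A small enough change also preserves the finitely many dependences of $P$. ∎

### B.2 The adversary

*Proof of Theorem 1.* (a) The first two passes use at most $n$ tests each. Pass $j\ge3$ takes place only if passes $2,\dots,j-1$ each deleted a covariate, so it uses at most $n-j+2$ tests. The total is at most $n+n+(n-1)+\dots+1=n(n+3)/2$.

(b) Call a pair $(\sigma,\rho)$ a *scenario*, and associate with it a binary chain law with $m=1$. By Lemma 1, its true statements are its own $I_2,\dots,I_n$. These statements determine the scenario.

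A scenario is *alive* if none of its true statements has been answered "dependent". The adversary answers "independent" exactly when the statement is true in every alive scenario. Some scenario therefore always stays alive, and every alive scenario agrees with all answers given.

Let $s=((v_1,\dots,v_n),\rho)$ stay alive throughout. The procedure runs as it would on the law of $s$, so it stops and returns $\{v_1\}$. Below, $I_1,\dots,I_n$ refer to $s$.

*Step 1: all of $I_1,\dots,I_n$ were tested.* If $I_1$ was not tested, a binary chain law with the same ordering and parity but $m=0$ gives the same answers. Under that law $\{v_1\}$ is not minimal. If $I_k$ was not tested for some $k\ge2$, the law of Lemma B.1 gives the same answers. Under that law $\{v_1\}$ is not sufficient. Either case contradicts validity.

Since $s$ is alive, $I_2,\dots,I_n$ were answered "independent". They are therefore true in every scenario alive at the end, so $s$ is the only such scenario.

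*Step 2: many competitors had to be excluded separately.* For $1\le i<k\le n$, let $s_{k,i}$ have parity $\rho$ and ordering
$$
(v_k,\ v_{i+1},\dots,v_{k-1},\ v_1,\dots,v_i,\ v_{k+1},\dots,v_n).
$$
Its statements at levels above $k$ are those of $s$. At a level $2\le j\le k$, its statement tests $v_h$, where $h<k$ and $h\equiv i+j-1\pmod{k-1}$. The conditioning set contains exactly $j-1$ covariates, whose largest index is $k$.

Such a statement determines $k$ and $j$, and then $i$. It is not one of $I_1,\dots,I_n$, because it conditions on a covariate of larger index than the one tested.

Next, let $s'_1,\dots,s'_n$ have parity $1-\rho$ and the $n$ cyclic rotations of $(v_1,\dots,v_n)$ as their orderings. At each level, their statements have the opposite type to those of every scenario of parity $\rho$, and they test $n$ different covariates.

We have $n(n-1)/2+n$ competitors. Apart from $I_2,\dots,I_n$, no statement is true in two of them, and $I_1$ is true in none. Each competitor is dead, so each accounts for a separate test outside $\{I_1,\dots,I_n\}$. With Step 1, the number of tests is at least
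$$
n+\frac{n(n-1)}2+n=\frac{n(n+3)}2 .
$$

(c) Use the same adversary. As before, $I_1$ was tested. So was $I_2$, since otherwise a binary chain law with $m=2$ gives the same answers and makes $\{v_1\}$ insufficient. Every scenario whose ordering does not start with $v_1$ must be dead. This covers all the $s_{k,i}$ and $n-1$ of the $s'_i$. The number of tests is at least $2+n(n-1)/2+(n-1)=n(n+1)/2+1$. ∎

## Appendix C. Table queries

### C.1 Layers of measurements

We first build increasingly accurate measurements of a bit, any one of which makes all the less accurate ones redundant.

**Lemma C.1.** *For all $H,N\ge1$, there is a positive law of binary variables $U$ and $\xi_{l,i}$, for $1\le l\le H$ and $1\le i\le N$, with the following properties. We call $l$ the layer of $\xi_{l,i}$.*

*(i) $U$ is uniform, and $P(\xi_{l,i}\ne U\mid U)=\varepsilon_l$ for a constant $\varepsilon_l\in(0,1/2)$.*

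*(ii) Given any one $\xi_{l,i}$, the variable $U$ is independent of the vector of all layers below $l$.*

*(iii) The law is invariant under permutations within each layer.*

*Proof.* Suppose the layers below $l$ have been constructed. Let $R$ be their vector (constant if $l=1$), with mass function $p(r\mid u)$ given $U=u$. For small $\varepsilon=\varepsilon_l>0$,
$$
g(r\mid x)=\frac{(1-\varepsilon)\,p(r\mid x)-\varepsilon\,p(r\mid 1-x)}{1-2\varepsilon}
$$
is a positive mass function for $x=0,1$.

Consider the Markov chain $U\to\xi\to R$ in which $\xi$ is $U$ flipped with probability $\varepsilon$, and $R$ is drawn from $g(\cdot\mid\xi)$. Its $(U,R)$-margin is the given one, because $(1-\varepsilon)g(r\mid u)+\varepsilon g(r\mid1-u)=p(r\mid u)$. Given $(U,R)$, draw $\xi_{l,1},\dots,\xi_{l,N}$ independently from the conditional law of $\xi$ in this Markov chain. Positivity and (i)–(iii) follow by induction. ∎

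Take $H=4n+2$ and $N=2^{n+1}$, and let $(V,(\eta_{l,i}))$ be an independent copy of $(U,(\xi_{l,i}))$. Write $p$ for the joint law of the two families. Let $\xi$ and $\eta$ be single measurements from the first and second family. If $F$ is a function of the layers below $\xi$ in the first family and the layers below $\eta$ in the second, then (ii) gives
$$
p(u,v\mid\xi,\eta,F)=p(u\mid\xi)\,p(v\mid\eta).\tag{5}
$$

### C.2 Concealing the chain

*Proof of Proposition 2.* Here $\rho=0$, so the treatment levels are the even ones. Put $\zeta_{l,i}=\xi_{l,i}\oplus\eta_{l,i}$, where $\oplus$ is addition modulo 2. Under $P_\sigma$, the two families follow $p$ conditioned on $\zeta_{1,1}=0$.

*Step 1: placing tokens.* A *token of kind* $(\xi,l)$ is one of the variables $\xi_{l,i}$, and similarly for $\eta$ and $\zeta$. We place tokens on subsets $B\subseteq S$, using each token at most once. Let $\chi_k(B)=1$ if $k\ge m$ and $S_k\subseteq B$, and let $\chi_k(B)=0$ otherwise.

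- For $1\le k\le n$ and $|B|\ge k$, place $1-(-1)^{|B|-k}\chi_k(B)$ tokens on $B$ of each of the kinds $(\xi,4k)$, $(\eta,4k)$ and $(\zeta,4k+1)$.
- For $0\le k\le n$ and $|B|\ge k$, place $\mathbf 1\{|B|>k\}+(-1)^{|B|-k}\chi_k(B)$ tokens on $B$. They have kind $(\xi,4k+2)$ if $k$ is odd, and $(\eta,4k+2)$ if $k$ is even.

All these numbers lie in $\{0,1,2\}$, so there are enough tokens. The empty set receives none.

A set $C$ *holds* the tokens placed on its subsets, and $T_C$ denotes their vector. We have $\sum_{B:\,S_k\subseteq B\subseteq C}(-1)^{|B|-k}=\mathbf 1\{C=S_k\}$. So the number of tokens of a given kind held by $C$ is, in the two cases respectively,
$$
\begin{aligned}
&\#\{B\subseteq C:|B|\ge k\}-\mathbf 1\{k\ge m,\ C=S_k\},\\
&\#\{B\subseteq C:|B|>k\}+\mathbf 1\{k\ge m,\ C=S_k\}.
\end{aligned}\tag{6}
$$
In particular, let $|C|=k\ge1$. Then $C$ holds exactly one token of each kind in the relevant row below, and all its other tokens have layer at most $4k-3$.

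| $C$ | Kinds held with layer above $4k-3$ |
|---|---|
| in the chain, $k$ even | $(\xi,4k-2)$, $(\eta,4k+2)$ |
| in the chain, $k$ odd | $(\eta,4k-2)$, $(\xi,4k+2)$ |
| not in the chain | one kind of layer $4k-2$, and $(\xi,4k)$, $(\eta,4k)$, $(\zeta,4k+1)$ |

*Step 2: defining the covariates.* Split each token placed on $B$ into $|B|$ binary *shares*, uniformly random subject to their sum modulo 2 being the token. Use fresh randomness for each token, and give one share to each member of $B$.

Independently of everything else, draw $\theta$ uniformly from $(0,1)$, and then draw bits $\omega_w$, $w\in S$, that are independent Bernoulli$(\theta)$ given $\theta$. Covariate $w$ consists of its shares, the bit $\omega_w$, and independent fair bits. The fair bits pad all covariates to one length that does not depend on $\sigma$.

The placed tokens are functions of disjoint sets of measurements outside layer 1. Together with $(U,V)$, they take every combination of values with positive probability. Hence the law of $(U,V,S)$ is positive.

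Any proper subset of the shares of a token consists of independent fair bits. So the covariates in $C$ determine $T_C$, and their law given the two families depends only on $T_C$. It follows that
$$
P_\sigma(u,v\mid C)=p(u,v\mid T_C,\ \zeta_{1,1}=0).\tag{7}
$$

*Step 3: the law of $(U,V,S)$ is Markov and faithful to $\mathcal D$.* By Fact 2, it suffices to match the list in Lemma A.1(ii).

*The listed statements hold.* Let $k\ge m$, and let $\xi^*,\eta^*$ be the two tokens of $S_k$ in the table. By (5) and (7),
$$
P_\sigma(u,v\mid S_k)=p(u\mid\xi^*)\,p(v\mid\eta^*).
$$
Thus $U\perp V\mid S_k$. If $k>m$ is even, then $S_{k-1}$ also holds a token of kind $(\xi,4k-2)$, and this token must be $\xi^*$. So $\xi^*$ is a function of $S_{k-1}$, and $U\perp(V,v_k)\mid S_{k-1}$. Odd $k$ is symmetric.

*No other statement relates $U$ or $V$ to a covariate.* Consider $U\perp w\mid C$ or $U\perp w\mid C,V$, and suppose it is not listed. Let $k=|C|+1$. The table shows that $C\cup\{w\}$ holds a token $\xi$ of the first family whose layer exceeds 1 and exceeds the layer of every token held by $C$. This layer is:

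- $4k$, if $C\cup\{w\}$ is not in the chain;
- $4k+2$, if it is in the chain and $k$ is odd;
- $4k-2$, if it is in the chain and $k$ is even, in which case $C$ is not in the chain.

Let $F=(T_C,\zeta_{1,1})$, with $V$ appended if it is conditioned on. Under $p$ we have $U\perp F\mid\xi$, by Lemma C.1(ii) and the independence of the two families. By positivity, the odds ratio of $U$ and $\xi$ given any attainable value of $F$ equals their marginal odds ratio, which is not 1. Since $\xi$ is part of $T_{C\cup\{w\}}$, equation (7) shows that the statement fails. The argument for $V$ is symmetric.

*No other statement relates $U$ to $V$.* Let $C$ be outside the chain. If $|C|=k\ge1$, let $\zeta=\xi\oplus\eta$ be its token of layer $l=4k+1$, and let $F$ consist of its other tokens and $\zeta_{1,1}$. If $C=\emptyset$, take $\zeta=\zeta_{1,1}$, $l=1$ and $F$ constant. By (5), under $p$,
$$
\operatorname{Cov}(U,V\mid\zeta,F)=(1-2\varepsilon_l)^2\operatorname{Cov}(\xi,\eta\mid\zeta,F)=\pm(1-2\varepsilon_l)^2\operatorname{Var}(\xi\mid\zeta,F).
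$$
This is nonzero by positivity. By (7), $U$ and $V$ are dependent given $C$.

*No statement relates two covariates.* Take covariates $w,w'$ and any set $K$ of other vertices of $\mathcal D$. Given $K$, the covariance of $\omega_w$ and $\omega_{w'}$ is $\operatorname{Var}(\theta\mid\omega_x,\,x\in K\cap S)>0$.

*Step 4: adding the treatment and the outcome.* Let $A=U\oplus e_A$ and $Y_a=V\oplus a\oplus e_Y$, where $e_A,e_Y$ are fresh independent Bernoulli$(\delta)$ bits and $0<\delta<1/2$. The law of $(A,Y_a,U,V,S)$ is positive and Markov to $\mathcal G(a)$. We show that it is faithful when $\delta$ is small.

Take an elementary statement that is not a d-separation of $\mathcal G(a)$. If its endpoints are $\{U,A\}$ or $\{V,Y_a\}$, it fails by positivity. Otherwise, apply the following two operations and their analogues for $(V,Y_a)$. Neither changes the truth of the statement.

- If $A$ is an endpoint, replace it by $U$. Here $U$ is not conditioned on, since otherwise the statement would be a d-separation. The two statements are equivalent because the channel from $U$ to $A$ is invertible.
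- If $A$ is conditioned on and $U$ also occurs in the statement, drop $A$. The two statements are equivalent because the law is positive and $A$ is independent of all other variables given $U$.

Now $A$ can occur only in the conditioning set, and only if $U$ is absent. The same holds for $Y_a$ and $V$. At $\delta=0$, the statement becomes an elementary statement about $(U,V,S)$, with $U$ in place of $A$ and $V$ in place of $Y_a$.

This last statement is not listed in Lemma A.1(ii). If it were, the original statement would follow from Lemma A.1(i) by weak union and decomposition. It therefore fails by Step 3. By continuity, the original statement fails for all small $\delta>0$.

There are finitely many statements and orderings, so one $\delta$ works for all of them. Together with Lemma 1(a), this proves part (a).

*Step 5: the tables.* Fix blocks $W_1,\dots,W_b$. Write $W_J=\bigcup_{i\in J}W_i$, and let $W$ be the union of all the blocks. A token placed on a set $B\not\subseteq W$ contributes only independent fair bits to the blocks.

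For a token placed on $B\subseteq W$, call $J=\{i:B\cap W_i\ne\emptyset\}$ its *pattern*. In each block $W_i$ with $i\in J$, replace one of the token's shares by the sum of its shares in that block. This is a relabelling of $W_i$. Afterwards the token is split into one share for each block in $J$, and its remaining shares are independent fair bits.

Tokens of one kind are exchangeable, by Lemma C.1(iii), and conditioning on $\zeta_{1,1}=0$ does not affect this. The law of the bits $\omega_w$ and the total number of bits in each block do not depend on $\sigma$. Hence, up to relabelling each block, the law of $(U,V,W_1,\dots,W_b)$ depends on $\sigma$ only through the number of tokens of each kind and pattern.

By inclusion–exclusion, the number of tokens of a given kind with pattern $J$ is
$$
\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\#\{\text{tokens of that kind held by }W_{J'}\}.
$$
By (6), this depends on $\sigma$ only through which of the sets $W_{J'}$ lie in $\mathcal C_\sigma$. Finally, $(A,Y)$ is generated from $(U,V)$ by a fixed kernel. This proves part (b). ∎

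### C.3 Searching for the chain

*Proof of Theorem 2.* By averaging, we may assume that the procedure is deterministic. Say that a query *hits* level $k\ge m$ if $S_k$ is a union of its blocks. By Proposition 2, the answer is determined by the query and the sets it hits.

The same holds for tests on binary chain laws. By Lemma 1, a test is false unless it relates $A$ or $Y$ to one covariate $w$. If it does, let $C$ be the set of covariates it conditions on. Its answer is then determined by the hits of the two blocks $C$ and $\{w\}$. The argument below therefore covers both settings.

Treat the output as one more query, with a single block. The only minimal sufficient set is $S_m$, so a successful run hits level $m$.

*One query.* Let $j\ge1$ and $k-j\ge m$. Given $(v_{k+1},\dots,v_n)$, the set $S_{k-j}$ is uniform among $\binom kj\ge(m/j)^j$ subsets of $S_k$. Any such subset that is a union of blocks of a fixed query arises from the union of all blocks contained in $S_k$ by omitting at most $j$ nonempty blocks. There are at most $\sum_{i\le j}\binom bi\le(e\max(b,j)/j)^j$ ways to do this. So the query hits level $k-j$ with conditional probability at most
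$$
p_j=\big(e\max(b,j)/m\big)^j.\tag{8}
$$
Put $p_0=1$. Note that $\max(b,j)\le L\le m/11$.

*Proof of (1).* Pad the run to exactly $q+1$ queries, including the output. Let $k_t$ be the lowest level hit by the first $t$ queries, or $n$ if there is none, and let $\tau_t=(v_{k_t+1},\dots,v_n)$. Query $t$ and $\tau_t$ determine the answer to query $t$. By induction, $\tau_1,\dots,\tau_{t-1}$ determine query $t$.

Fix the decrements $j_t=k_{t-1}-k_t\ge0$. In a successful run they sum to $L$. Given $\tau_1,\dots,\tau_{t-1}$, there are $k_{t-1}!/k_t!$ ways to extend $\tau_{t-1}$ to $\tau_t$. If $j_t>0$, query $t$ must hit level $k_t$, so by (8) at most a fraction $p_{j_t}$ of these extensions can occur. Hence at most a fraction $\prod_tp_{j_t}$ of the $n!/m!$ equally likely values of $(v_{m+1},\dots,v_n)$ can produce these decrements.

The probability of success is therefore at most
$$
\sum_{j_1+\dots+j_{q+1}=L}\ \prod_tp_{j_t}\ \le\ 2^{-L}\Big(1+\sum_{j=1}^L2^jp_j\Big)^{q+1}.
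$$
Since $2e/11<1/2$, we have $2^jp_j\le(2ebj/m)\,2^{1-j}$. Thus $\sum_{j=1}^L2^jp_j\le8eb/m\le24b/n$, which gives (1).

*Proof of (2).* Regard the output as round $r+1$. Call round $i$ *fast* if it hits a level at most $n-id$. Since $m\le n-(r+1)d$, a successful run has a fast round.

Fix $i$, and condition on the last $(i-1)d$ entries of $\sigma$. Consider the orderings with these entries for which no round before $i$ is fast. By induction on the round, they all give the same answers before round $i$, and hence the same queries in round $i$. Apply (8) to these fixed queries. The probability that round $i$ is the first fast round is at most $(q+1)\sum_{j=d}^Lp_j$.

For $b\le d\le j<L$ we have $p_{j+1}/p_j\le e^2/11<3/4$, so this sum is at most $4p_d$. Moreover $p_d=(ed/m)^d\le(4r+4)^{-d}$. Summing over the $r+1$ rounds gives (2). ∎

*Proof of Corollary 1.* The lower bounds in (a) and (b) follow from (1) and (2). The restriction on $r$ ensures that $d\ge b\ge2$.

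For the upper bound in (a), let $C$ be the current set. Query up to $b-1$ of its members as singleton blocks, with the rest of $C$ as the last block. This decides both deletion conditions for each singleton. After at most $\lceil n/(b-1)\rceil$ queries, we can either delete a covariate or conclude from Proposition 1 that $C$ is minimal. Thus $n\lceil n/(b-1)\rceil$ queries suffice.

For the upper bound in (b), in each round query $(\{w\},B\setminus\{w\})$ for all $w\in B\subseteq C$ with $|C\setminus B|<\lceil n/r\rceil$. The answers allow us either to make $\lceil n/r\rceil$ successive deletions or to reach a set that admits none. So $r$ rounds suffice. The number of queries is at most
$$
rn\sum_{j\le n/r}\binom nj\le rn\,(er)^{n/r}=\exp\{O((n/r)\log(r+1))\}.
$$

For (c), either $r>n/(12b)-1$, or (b) gives $(n/r)\log(r+1)=O(\log n)$. The second case forces $r\ge\sqrt n$ for large $n$, and then $n/r=O(1)$. ∎

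## References

Balkanski, E. and Singer, Y. (2020). A lower bound for parallel submodular minimization. *STOC 2020*.

Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. *Advances in Cryptology: CRYPTO '88*.

Best, M. R., van Emde Boas, P. and Lenstra, H. W. (1974). A sharpened version of the Aanderaa–Rosenberg conjecture. Technical report, Mathematisch Centrum, Amsterdam.

Chakrabarty, D., Graur, A., Jiang, H. and Sidford, A. (2022). Improved lower bounds for submodular function minimization. *FOCS 2022*.

Choo, D., Squires, C., Bhattacharyya, A. and Sontag, D. (2024). Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.

de Luna, X., Waernbaum, I. and Richardson, T. S. (2011). Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika* 98, 861–875.

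Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Guo, F. R., Lundborg, A. R. and Zhao, Q. (2022). Confounder selection: objectives and approaches. arXiv:2208.13871. Numbering follows the revised version.

Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *IEEE Globecom 1987*.

James, R. G. and Crutchfield, J. P. (2017). Multivariate dependence beyond Shannon information. *Entropy* 19, 531.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI 1995*.

Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2020). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

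Robins, J. M. (1997). Causal inference from complex longitudinal data. In *Latent Variable Modeling and Applications to Causality*. Springer.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Tian, J., Paz, A. and Pearl, J. (1998). Finding minimal d-separators. Technical Report R-254, UCLA.

van der Zander, B., Liśkiewicz, M. and Textor, J. (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270, 1–40.

Zhang, J., Shiragur, K. and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
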